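# How Often a Nonnegativity Constraint Can Switch in the Method of Weighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equality constraints can be imposed on a nonnegative least squares problem by giving the least squares equations a small weight. Haskell and Hanson showed that the set of active constraints eventually stops changing as this weight decreases. We determine, up to a constant factor, how many times a single constraint can switch before that happens.

Suppose there are $n$ variables, $\ell<n$ of them unrestricted in sign, and $m_E$ equality constraints, $2\le m_E<n$. Suppose also that the combined matrix has full column rank. Then the largest possible number of switches lies between $\lfloor m_E/2\rfloor\,2^{n-\ell-3}$ and $m_E\,2^{n-\ell-1}$. The upper bound is exact when $\ell\ge m_E$.

In particular, one of $n$ nonnegative variables can switch on the order of $n2^n$ times, although only $2^n$ active sets exist. In our examples the solution passes through at least a quarter of all active sets in each of $\lfloor m_E/2\rfloor$ disjoint ranges of the weight.

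## 1. INTRODUCTION

This paper concerns the dependence on the weight $\varepsilon>0$ of the solution of the following problem.

**Problem WNNLS**

$$
\begin{aligned}
&\text{minimize } \|Ex-f\|^2+\varepsilon^2\|Ax-b\|^2\\
&\text{subject to } x_\nu\ge 0,\quad \nu=\ell+1,\dots,n .
\end{aligned}\tag{1}
$$

Here $E$ is $m_E$ by $n$, $A$ is $m_A$ by $n$, and $0\le\ell<n$. We assume throughout that

$$
\operatorname{rank}\begin{bmatrix}E\\A\end{bmatrix}=n, \tag{2}
$$

so that the solution is unique. All statements refer to this exact solution.

Haskell and Hanson [1] use Eq. (1), with small $\varepsilon$, to enforce $Ex=f$. Their convergence proof begins with the set $Z_\varepsilon$ of constrained variables that vanish at the solution. Lemma 1 of [1] states that $Z_\varepsilon$ is the same for all sufficiently small $\varepsilon$. We ask how often a given index can enter and leave this set on the way.

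Let $\sigma_\nu$, the number of *switches* of variable $\nu>\ell$, be the largest $\sigma$ for which there are weights $\varepsilon_0>\dots>\varepsilon_\sigma>0$ at which $x_\nu$ is alternately zero and positive, starting with either. Let $\sigma(n,\ell,m_E)$ be the maximum of $\sigma_\nu$ over all $\nu>\ell$ and all problems satisfying Eq. (2), with $m_A$ arbitrary. We prove that

$$
\lfloor m_E/2\rfloor\,2^{n-\ell-3}\ \le\ \sigma(n,\ell,m_E)\ \le\ m_E\,2^{n-\ell-1},\qquad 2\le m_E<n. \tag{3}
$$

The two bounds differ by a factor of at most 12. When every variable is constrained and $m_E=n-1\ge2$, we obtain

$$
\lfloor (n-1)/2\rfloor\,2^{n-3}\ \le\ \sigma(n,0,n-1)\ \le\ (n+1)\,2^{n-2}. \tag{4}
$$

Thus the number of pieces of the solution path is not bounded by any constant multiple of the number of faces of the orthant. This path is also the trade-off curve of two convex quadratic objectives, so the lower bounds apply to any method that lists the pieces of such a curve.

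The main difficulty is the case $\ell=0$. Unrestricted variables can be made to oscillate with $\varepsilon$ and to drive the other variables repeatedly through their active sets. But each variable set aside for this purpose halves the number of available sets, which outweighs the gain. We let the variables take turns. Each pair drives the others in one range of weights, and is itself driven in all the other ranges.

Section 2 proves the upper bounds. Section 3 gives the construction, whose outcome is Theorem 1. Section 4 shows that the upper bound of Eq. (3) is attained when $\ell\ge m_E$, and discusses the total number of changes of $Z_\varepsilon$.

Earlier worst-case results concern problems in which the parameter leaves the quadratic term unchanged. Murty [2] gave a linear complementarity problem for which a straight line of right sides meets all $2^n$ complementary cones. Fathi [3] obtained exponential examples with symmetric positive definite matrices. Gärtner, Jaggi and Maria [4] found exponentially long paths for support vector machines, and Mairal and Yu [5] found the exact worst case $(3^n+1)/2$ for the lasso. In these problems each active set or sign pattern holds on a single interval, so the number of patterns bounds the number of pieces.

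In Eq. (1) the quadratic term varies, and an active set can return. Adelgren [6] gives an algorithm for complementarity problems with a parameter in the matrix, together with an example of such a return. We know of no earlier family of problems of the form of Eq. (1) in which the number of pieces exceeds $2^n$ by an unbounded factor. The number of iterations of the Lawson–Hanson algorithm on one fixed problem is a different quantity. Disser and Mosis [7] have shown that it can be exponential.

Several of our tools are borrowed. Doubling a path with each added variable goes back to Klee and Minty [8], and triangular matrices with entries 1 and 2 are used for this purpose in [2] and [5]. The orientation of the cube in Section 2 is that of Stickney and Watson [9]. Bases formed from values and derivatives of a resolvent, as in Section 3.1, are familiar in rational interpolation [10].

## 2. UPPER BOUNDS BY COUNTING ZEROS OF POLYNOMIALS

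In this section we charge each switch to a zero of a polynomial. Put $t=\varepsilon^2$, $F=\{1,\dots,\ell\}$, $n'=n-\ell$, and

$$
C(t)=E^TE+tA^TA,\qquad q(t)=E^Tf+tA^Tb .
$$

By Eq. (2), $C(t)$ is positive definite for $t>0$. The solution $x(t)$ is therefore continuous in $t$. With $w=C(t)x-q(t)$, it is characterized by

$$
w_\nu=0\quad(\nu\in F),\qquad x_\nu\ge0,\ \ w_\nu\ge0,\ \ x_\nu w_\nu=0\quad(\nu\notin F). \tag{5}
$$

Its *support* $S(t)$ is the complement of $Z_\varepsilon$ in $\{1,\dots,n\}$. Thus the support always contains $F$.

The sets $S$ with $F\subseteq S\subseteq\{1,\dots,n\}$ are the vertices of a cube of dimension $n'$. To the edge joining $S\setminus\{\nu\}$ and $S$ we attach the polynomial $D_{\nu,S}(t)$, the determinant of $C(t)_{SS}$ with column $\nu$ replaced by $q(t)_S$. At a given $t$, direct this edge toward $S$ if $D_{\nu,S}(t)>0$, and toward $S\setminus\{\nu\}$ otherwise. A *sink* of a face is a vertex toward which all its edges in that face point.

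**Lemma 1**

(a) For each $t>0$, $S(t)$ is the only sink of the cube. Every two-dimensional face also has exactly one sink.

(b) If $D_{\nu,S}$ is not identically zero, it has at most $\min(m_E,|S|)$ positive zeros, counted with multiplicity.

*Proof:*

Part (a). Let $x^S$ minimize the objective, without sign constraints, among vectors that vanish outside $S$. Let $w^S=Cx^S-q$. By Cramer's rule, $x^S_\nu$ has the sign of $D_{\nu,S}$ for $\nu\in S\setminus F$. For $\nu\notin S$, eliminating the variables in $S$ gives $x_\nu^{S\cup\{\nu\}}=-w^S_\nu/\pi$, where $\pi>0$ is a Schur complement of $C$.

Hence $S$ is a sink exactly when $x^S_\nu>0$ on $S\setminus F$ and $w^S_\nu\ge0$ outside $S$. By Eq. (5), this says that $S=S(t)$.

For a face with smallest vertex $S_0$ and largest vertex $S_1$, apply the same argument to the problem with only the columns in $S_1$ and with the variables in $S_0$ unrestricted.

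Part (b). The matrix defining $D_{\nu,S}$ has the form $E_S^TG+tA_S^TG'$, where $E_S$ and $A_S$ consist of the columns in $S$, and $G$, $G'$ are constant. The first term has rank at most $m_E$. Expanding the determinant by columns shows that $t^r$ can occur only for $\max(0,|S|-m_E)\le r\le|S|$. ∎

**Lemma 2**

(a) For every $\nu>\ell$,

$$
\sigma_\nu\le \min\Big(m_E,\ \frac{n+\ell+1}{2}\Big)\,2^{n-\ell-1}.
$$

(b) Let $0<\rho\le1$ and $\rho n'\ge2$. There are at most $8m_E/\rho^2$ pairwise disjoint intervals of weights in each of which $Z_\varepsilon$ takes at least $\rho2^{n'}$ different values.

*Proof:*

Part (a). By Lemma 1, $S(t)$ is determined by the signs of finitely many polynomials. So $\{t>0:x_\nu(t)>0\}$ is a finite union of disjoint open intervals. The number $\sigma_\nu$ is at most the number of their ends in $(0,\infty)$, where an end shared by two intervals is counted twice.

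Just inside such an end $\tau$, the support is a fixed set $S$ containing $\nu$. There $D_{\nu,S}>0$, and $D_{\nu,S}(\tau)=0$ by continuity of $x(t)$. If two ends give the same pair $(\tau,S)$, then $D_{\nu,S}$ is positive on both sides of $\tau$, and this zero is at least double. Therefore

$$
\sigma_\nu\le\sum_{S\supseteq F\cup\{\nu\}}\min(m_E,|S|).
$$

The sum has $2^{n-\ell-1}$ terms, and the mean of $|S|$ is $(n+\ell+1)/2$.

Part (b). Fix one of the intervals and mark the supports that occur in it. A vertex of the cube has on average at least $\rho n'$ marked neighbors. By convexity, the number of ways to choose a vertex and two of its marked neighbors is at least

$$
2^{n'}\rho n'(\rho n'-1)/2\ \ge\ 2^{n'}(\rho n')^2/4 .
$$

Each choice spans a two-dimensional face, and each face arises at most four times. Thus at least $2^{n'}(\rho n')^2/16$ such faces contain two marked vertices.

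The sink of each of these faces changes within the interval. So one of its edges reverses, and the polynomial of that edge is not identically zero and has a zero in the interval. An edge lies in $n'-1$ two-dimensional faces. Hence each interval contains zeros of at least $2^{n'}\rho^2n'/16$ edge polynomials. By Lemma 1(b), the nonzero edge polynomials have at most $m_En'2^{n'-1}$ positive zeros in all. Division gives the bound. ∎

Lemma 2(a) gives the upper bounds in Eqs. (3) and (4).

## 3. THE CONSTRUCTION

In this section $2\le m_E<n$ and $k=\lfloor m_E/2\rfloor$, so that $n\ge2k+1$. We take $\ell=0$ until the last step. Divide the indices into blocks

$$
B_j=\{2j-1,2j\}\quad(1\le j\le k),\qquad B_j=\{k+j\}\quad(k<j\le n-k).
$$

The last block is $\{n\}$. In outline, the construction is as follows.

```
PLACE-PAIRS-OF-COLUMNS-ON-TANGENTS
For i = 1, ..., k
    FIND-A-LINE-THROUGH-ALL-SUPPORTS-CONTAINING-BLOCK-i
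MOVE-THE-TANGENTS-ONTO-THE-LINES
```

The first step makes the path of unconstrained solutions touch $k$ two-dimensional faces of the orthant. Near each point of contact, Eq. (5) becomes a complementarity problem with a constant matrix. The second step finds a long path for that problem. The third realizes all $k$ paths by one small change of the data. The steps are treated in Sections 3.1–3.3.

We use the following terms for a square system $w=Nz+c$ with a given set of free indices. A solution is *strict* if $w_\nu=0$ at each free index and, at each other index, one of $z_\nu,w_\nu$ is zero and the other is positive. Its support $S$ consists of the free indices and those with $z_\nu>0$.

If $N_{SS}$ is nonsingular, then $z_S=-N_{SS}^{-1}c_S$. In that case a strict solution *persists*: every system with nearby $N$ and $c$ has a nearby strict solution with the same support. Positive diagonal scalings of $z$ and $w$ also preserve strict solutions and their supports.

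### 3.1. Placing the Columns on Tangents

We use objectives of the form

$$
\sum_{\nu=1}^n\mu_\nu\big[\lambda_\nu y_\nu^2+t(y_\nu-1)^2\big],\qquad y=Vx, \tag{6}
$$

with $V$ nonsingular. Let $\delta>0$ be small and put $\tau_j=\delta^{2j}$ for $j\le k$. For $a\le k$ and $\nu=2a-2+\kappa$, where $\kappa=1,2$, set

$$
\lambda_\nu=\kappa\tau_a,\qquad \mu_\nu=(1+\kappa)^4\delta^a .
$$

For $\nu\in B_a$ with $a>k$, set $\lambda_\nu=0$ and $\mu_\nu=\delta^a$.

This is Problem WNNLS with $f=0$, $A=\operatorname{diag}(\sqrt{\mu_\nu})V$ and $b_\nu=\sqrt{\mu_\nu}$. The matrix $E$ consists of the $2k$ nonzero rows of $\operatorname{diag}(\sqrt{\mu_\nu\lambda_\nu})V$. Without sign constraints, Eq. (6) is minimized by

$$
y_\nu(t)=\frac{t}{\lambda_\nu+t}.
$$

We first define a matrix $V_0$. For $j\le k$, its two columns in block $j$ are

$$
2y(\tau_j)-\tau_jy'(\tau_j)\qquad\text{and}\qquad y(\tau_j)+\tau_jy'(\tau_j). \tag{7}
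$$

Each remaining column has 0 above the diagonal, 1 on it, and 2 below it.

Write $v_j(\nu)^T$ for the part of row $\nu$ of $V_0$ in block $j$. For $j\le k$, Eq. (7) gives

$$
v_j(\nu)=g(\lambda_\nu/\tau_j),\qquad g(u)=\frac1{(1+u)^2}\begin{bmatrix}2+u\\1+2u\end{bmatrix}.
$$

The constants we need are

$$
L=g(0)=\begin{bmatrix}2\\1\end{bmatrix},\qquad
R=\lim_{u\to\infty}ug(u)=\begin{bmatrix}1\\2\end{bmatrix},\qquad
\varphi=\sum_{\kappa=1}^2(1+\kappa)^4g(\kappa)=\begin{bmatrix}48\\57\end{bmatrix},
$$

$$
P=\sum_{\kappa=1}^2\kappa(1+\kappa)^4g(\kappa)g(\kappa)^T=\begin{bmatrix}41&49\\49&59\end{bmatrix},\qquad
Q=\sum_{\kappa=1}^2(1+\kappa)^4g(\kappa)g(\kappa)^T=\begin{bmatrix}25&29\\29&34\end{bmatrix}.
$$

Put $L_j=L$ and $\varphi_j=\varphi$ for $j\le k$. Put $L_j=2$ and $\varphi_j=1$ for $j>k$.

For $V=V_0$ and $i\le k$, the matrix $C(\tau_i)$ is

$$
M^{(i)}=V_0^T\operatorname{diag}\big(\mu_\nu(\lambda_\nu+\tau_i)\big)V_0 .
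$$

**Lemma 3**

(a) $V_0$ is nonsingular for small $\delta$.

(b) Fix $i\le k$. After positive diagonal scalings of its rows and columns, $M^{(i)}$ tends as $\delta\to0$ to a block lower triangular matrix $N$. The diagonal blocks of $N$ are

$$
H_j=P\ \ (j<i),\qquad H_i=P+Q,\qquad H_j=Q\ \ (i<j\le k),\qquad H_j=1\ \ (j>k).
$$

The blocks below the diagonal are

$$
N_{rj}=\begin{cases}R\varphi^T,& j<r\le i,\\ \varphi_rL_j^T,& i\le j<r,\\ 0,& j<i<r.\end{cases}
$$

*Proof:*

Let $\nu\in B_a$. As $\delta\to0$, the vector $v_j(\nu)$ behaves as follows.

- If $a>j$, it is $L_j+o(1)$.
- If $a=j$, it is $g(\kappa)$ for $j\le k$, and 1 for $j>k$.
- If $a<j$, it is $(R+o(1))\tau_j/\lambda_\nu$ for $j\le k$, and 0 for $j>k$. In both cases it is $O(\delta^{2(j-a)})$.

Part (a). The limit of $V_0$ is block lower triangular. Its diagonal blocks are nonsingular because $g(1)$ and $g(2)$ are independent.

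Part (b). Write $M=M^{(i)}$ and let $j\le r$. Then

$$
M_{rj}=\sum_\nu\mu_\nu(\lambda_\nu+\tau_i)\,v_r(\nu)v_j(\nu)^T .
$$

The terms with $\nu\in B_a$ are $O(\delta^{\psi(a)})$, where

$$
\psi(a)=a+2\min(a,i)+2(j-a)_++2(r-a)_+ .
$$

With brackets denoting 1 for a true statement and 0 for a false one,

$$
\psi(a+1)-\psi(a)=1+2[a<i]-2[a<j]-2[a<r].
$$

If $r\le i$, the unique minimum of $\psi$ is at $a=j$. If $i\le j$, it is at $a=r$. If $j<i<r$, the minimum is at $a=j$ or $a=r$. Evaluating the dominant terms gives

$$
\begin{aligned}
M_{jj}&=\delta^{\,j+2\min(j,i)}\,(H_j+o(1)),\\
M_{rj}&=\delta^{\,j+2r}\,(R\varphi^T+o(1)), && j<r\le i,\\
M_{rj}&=\delta^{\,r+2i}\,(\varphi_rL_j^T+o(1)), && i\le j<r,\\
M_{rj}&=O(\delta^{\,j+2r}+\delta^{\,r+2i}), && j<i<r.
\end{aligned}\tag{8}
$$

Put $\beta_j=\delta^{(i-j)_+}$ and define, for all $r$ and $j$,

$$
\tilde M_{rj}=\delta^{-r-2i}\beta_r\,M_{rj}\,\beta_j .
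$$

This scaling cancels the powers of $\delta$ in the first three lines of Eq. (8). The fourth line becomes $O(\delta^{r-i}+\delta^{i-j})$, which tends to zero. Above the diagonal, symmetry of $M$ gives $\tilde M_{jr}=\delta^{r-j}\tilde M_{rj}^T\to0$ for $j<r$. ∎

### 3.2. Finding a Line Through All Supports

The triangular matrix of Lemma 3 describes a chain of small systems. A *stage* $(H,d,\omega)$ with offset $c$ takes a scalar input $p$, solves

$$
w=Hz+c+pd,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0,
$$

and returns the output $p+\omega^Tz$. Three stages occur:

$$
\text{I}=(P,R,\varphi),\qquad \text{II}=(Q,\varphi,L),\qquad \text{III}=(1,1,2).
$$

Each has a positive definite matrix $H$, and hence a unique solution. Table 1 lists the solutions for the offset $c^0=(-1,0)^T$ in Stages I and II, and $c^0=-1$ in Stage III. Each row can be checked by substitution.

| Stage | Input | $z^T$ | $w^T$ | Slope of output |
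|---|---|---|---|---|
| I | $p<-\frac{59}{39}$ | $(0,\,-2p)/59$ | $(-59-39p,\,0)/59$ | $-55/59$ |
| I | $-\frac{59}{39}<p<-\frac{49}{33}$ | $(59+39p,\,-49-33p)/18$ | $(0,0)$ | $1/2$ |
| I | $-\frac{49}{33}<p<1$ | $(1-p,\,0)/41$ | $(0,\,49+33p)/41$ | $-7/41$ |
| I | $p>1$ | $(0,0)$ | $(p-1,\,2p)$ | $1$ |
| II | $p<-\frac{34}{21}$ | $(0,\,-57p)/34$ | $(-34-21p,\,0)/34$ | $-23/34$ |
| II | $-\frac{34}{21}<p<-\frac{29}{33}$ | $(34+21p,\,-29-33p)/9$ | $(0,0)$ | $2$ |
| II | $-\frac{29}{33}<p<\frac1{48}$ | $(1-48p,\,0)/25$ | $(0,\,29+33p)/25$ | $-71/25$ |
| II | $p>\frac1{48}$ | $(0,0)$ | $(48p-1,\,57p)$ | $1$ |
| III | $p<1$ | $1-p$ | $0$ | $-1$ |
| III | $p>1$ | $0$ | $p-1$ | $1$ |

Table 1. Solutions of the Three Stages

We say that a function *crosses* the level $\theta$ at a point if it equals $\theta$ there and is continuously differentiable nearby with nonzero derivative.

**Lemma 4**

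Suppose that $p(s)$ crosses one level $\theta_0$ at each of finitely many given points, and choose disjoint open intervals about these points. Feed $p(s)$ to Stage I, II or III, and let $m$ be the number of variables of that stage. Then there are an offset and a level $\theta_1$ such that each interval contains $2^m$ points with the following properties.

(a) The stage has strict solutions at these points, and all $2^m$ supports occur.

(b) The output, as a function of $s$, crosses $\theta_1$ at each of them.

*Proof:*

First take the offset $c^0$. The output is continuous in $p$, and its slopes in Table 1 alternate in sign. Hence some level $\theta$ is attained in each of the $2^m$ open input ranges. For Stages I and II, take $\theta$ slightly below the local maximum. For Stage III, take it above the minimum. Call the corresponding inputs $p^1,\dots,p^{2^m}$.

Now take the offset $\gamma c^0-\theta_0d$ with $\gamma>0$. By homogeneity, the input $\theta_0+\gamma p^\alpha$ produces $\gamma$ times the solution that Table 1 gives for $p^\alpha$. The output is $\theta_1=\theta_0+\gamma\theta$, and its slope is unchanged. For small $\gamma$, the inverse function theorem shows that $p(s)$ crosses each of the levels $\theta_0+\gamma p^\alpha$ within each of the given intervals. ∎

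**Lemma 5**

Let $\delta$ be sufficiently small. For each $i\le k$ there are vectors $c^{(i)},d^{(i)}$ and an increasing list of $2^{n-2}$ values of $s$ at which

$$
w=M^{(i)}z+c^{(i)}+s\,d^{(i)},\qquad\text{with free indices } B_i, \tag{9}
$$

has strict solutions with the following properties.

(a) Every set containing $B_i$ occurs once as a support.

(b) The list divides into consecutive pairs whose supports differ only in the index $n$.

*Proof:*

First replace $M^{(i)}$ by the matrix $N$ of Lemma 3. Let the direction vector have the block $R$ in positions $1,\dots,i$, and zeros after that. With subscripts denoting blocks, the system is

$$
\begin{aligned}
w_r&=H_rz_r+c_r+p_rR, & p_r&=s+\sum_{j<r}\varphi^Tz_j, && r\le i,\\
w_r&=H_rz_r+c_r+p_r\varphi_r, & p_r&=\sum_{i\le j<r}L_j^Tz_j, && r>i.
\end{aligned}
$$

Each block $r\ne i$ is a stage with input $p_r$, and its output is the input of the next block. It is Stage I for $r<i$, Stage II for $i<r\le k$, and Stage III for $r>k$.

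In the free block take $c_i=0$. Then $w_i=0$ gives

$$
z_i=-p_i(P+Q)^{-1}R=p_i\begin{bmatrix}7/6\\-1\end{bmatrix},\qquad p_{i+1}=L^Tz_i=\tfrac43\,p_i .
$$

So the free block multiplies its input by a nonzero constant, and crossings pass through it.

The first input $p_1=s$ crosses 0 at $s=0$. Apply Lemma 4 to the stages in order. At each application, choose the intervals so small that the earlier stages keep their strict solutions and supports throughout them. A stage with $m$ variables then replaces each point by $2^m$ points, which extend its support in all possible ways. This gives (a). The last stage has the single index $n$ and the intervals are disjoint, which gives (b).

Every principal submatrix of $N$ is nonsingular, since $N$ is block triangular with positive definite diagonal blocks. Thus the finitely many strict solutions just found persist when $N$ is replaced by the scaled matrix $\tilde M$, provided $\delta$ is small. One value of $\delta$ serves for all $i$. Undoing the scalings gives Eq. (9). ∎

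### 3.3. Moving the Tangents onto the Lines

Fix $\delta$ so that Lemmas 3(a) and 5 hold. Let $e_\nu$ denote the unit vectors, and for $i\le k$ put

$$
X_i=\tfrac13(e_{2i-1}+e_{2i}),\qquad Y_i=\tfrac13(2e_{2i}-e_{2i-1}).
$$

By Eq. (7),

$$
V_0X_i=y(\tau_i),\qquad V_0Y_i=\tau_iy'(\tau_i). \tag{10}
$$

The vectors $X_i$, $Y_i$ and $e_{2k+1},\dots,e_n$ form a basis. We can therefore adjust the position and the direction of the unconstrained path independently at all $k$ points of contact.

Define $\xi_i$ and $\eta_i$ by

$$
M^{(i)}\xi_i=-c^{(i)},\qquad M^{(i)}\eta_i=-d^{(i)}.
$$

For small $h>0$, define the matrix $W_h$ by

$$
W_hX_i=X_i+h^3\xi_i,\qquad W_hY_i=Y_i+h\,\eta_i,\qquad W_he_\nu=e_\nu\quad(\nu>2k). \tag{11}
$$

Then $W_h\to I$ as $h\to0$. In Eq. (6) we take $V=V_0W_h^{-1}$.

**Lemma 6**

Let $h$ be sufficiently small. For each $i\le k$ and each $s$ in the corresponding list of Lemma 5, the minimizer of Eq. (6) over $x\ge0$ at $t=\tau_i(1+h^2s)$ is a strict solution of Eq. (5). It has the same support as the solution of Eq. (9).

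*Proof:*

Taylor's formula and Eq. (10) give $V_0^{-1}y(t)=X_i+h^2sY_i+O(h^4)$. By Eq. (11), the unconstrained minimizer is

$$
\hat x=W_hV_0^{-1}y(t)=X_i+h^2sY_i+h^3(\xi_i+s\eta_i)+O(h^4).
$$

Substitute $x=X_i+h^2sY_i+h^3z$ in $w=C(t)(x-\hat x)$. Since $C(t)\to M^{(i)}$ as $h\to0$, we obtain

$$
h^{-3}w=\big(M^{(i)}+o(1)\big)z+c^{(i)}+s\,d^{(i)}+o(1),
$$

where the error terms do not depend on $z$. The strict solution of Eq. (9) persists for this system, and $z$ stays bounded.

Outside $B_i$ we have $x_\nu=h^3z_\nu$. On $B_i$ we have $w_\nu=0$ and $x_\nu\to\frac13$. So for small $h$, the vector $x$ is a strict solution of Eq. (5) with the stated support. There are finitely many pairs $(i,s)$, and one value of $h$ serves for all of them. ∎

**Theorem 1**

Let $2\le m_E<n$, $k=\lfloor m_E/2\rfloor$, and $\bar\varepsilon>0$. There are integer data $E,f,A,b$ such that $E$ is $m_E$ by $n$ of full row rank, $A$ is $n$ by $n$ and nonsingular, and $Ex=f$ has a solution with all components positive. For these data there are disjoint intervals $I_1,\dots,I_k$ in $(0,\bar\varepsilon)$ such that the following hold for every $\ell$ with $0\le\ell<n$.

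(a) Every subset of $\{\ell+1,\dots,n\}\setminus\{2i-1,2i\}$ equals $Z_\varepsilon$ for some $\varepsilon\in I_i$. In particular, at least a quarter of all $2^{n-\ell}$ active sets occur in each interval.

(b) $\sigma_n\ge k\,2^{n-\ell-3}$.

Statements (a) and (b) also hold for all sufficiently nearby data.

*Proof:*

Start with the data of Lemma 6, adding a zero row to $[E:f]$ if $m_E$ is odd. For small $h$, the weights belonging to different values of $i$ lie in disjoint intervals. Multiplying $A$ and $b$ by a large constant moves these intervals into $(0,\bar\varepsilon)$.

The finitely many strict solutions of Lemma 6 persist under small changes of the data. We may therefore replace $E,A,b$ by nearby rational data with $E$ of full row rank and $A$ nonsingular. We may also replace $f=0$ by $\gamma E(1,\dots,1)^T$ with a small rational $\gamma>0$. Multiplying all the data by a common denominator makes them integers without changing the solutions.

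Part (a). For $\ell=0$ this follows from Lemmas 5(a) and 6. A solution for $\ell=0$ whose support contains $F$ has $w_F=0$. It therefore still satisfies Eq. (5) when the variables in $F$ are unrestricted. This gives (a) for every $\ell$.

Part (b). Among the pairs of Lemma 5(b), keep those whose supports contain $F$. In $I_i$ there are $2^{n-1-|F\cup B_i|}\ge2^{n-\ell-3}$ such pairs. They occupy disjoint intervals of weights, and each contributes a switch of $x_n$.

The last assertion follows from persistence once more. ∎

This completes the proofs of Eqs. (3) and (4). The number of intervals in Theorem 1(a) is also of the largest possible order: for $n-\ell\ge8$, Lemma 2(b) allows at most $128\,m_E$ disjoint intervals that each display a quarter of the active sets.

## 4. EXAMPLES AND CONSEQUENCES

### 4.1. An Example Attaining the Upper Bound

When there are enough unrestricted variables, a simpler construction gives the exact maximum.

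**Theorem 2**

If $1\le m_E\le\ell<n$, then $\sigma(n,\ell,m_E)=m_E\,2^{n-\ell-1}$.

*Proof:*

Write $m=m_E$ and let

$$
p(t)=1-\prod_{\nu=1}^m\frac{\nu-t}{\nu+t}.
$$

This function crosses the level 1 at $t=1,\dots,m$. Since $p(0)=0$, partial fractions applied to $p(t)/t$ give constants $\gamma_\nu$ with $p(t)=\sum_{\nu\le m}\gamma_\nu t/(\nu+t)$.

Consider Problem WNNLS with the objective

$$
\sum_{\nu\le m}\nu x_\nu^2+t\sum_{\nu\le\ell}(x_\nu-1)^2+t\sum_{j>\ell}\delta^{j}r_j^2,
$$

where

$$
r_j=x_j+c_j+\sum_{\nu\le m}\gamma_\nu x_\nu+2\sum_{\ell<\nu<j}x_\nu .
$$

Here $E$ has $m$ rows, and $A$ is triangular and nonsingular.

In Eq. (5), divide $w_j$ by $t\delta^j$ for $j>\ell$, and let $\delta\to0$. The limiting system is triangular with positive diagonal. It gives $x_\nu=t/(\nu+t)$ for $\nu\le m$, $x_\nu=1$ for $m<\nu\le\ell$, and $w_j=r_j$ for $j>\ell$. Thus the constrained variables form a chain of $n-\ell$ copies of Stage III with input $p(t)$.

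Repeated use of Lemma 4 gives offsets $c_j$ and $m2^{n-\ell}$ positive values of $t$ at which the solutions are strict. These values form consecutive pairs whose supports differ only in the index $n$. The solutions persist for small $\delta>0$, so $\sigma_n\ge m2^{n-\ell-1}$. Lemma 2(a) gives the reverse inequality. ∎

### 4.2. The Total Number of Changes

Take $\ell=0$ and $n\ge3$. Every change of $Z_\varepsilon$ switches at least one variable. Lemma 2(a), together with Theorem 1(a) for $m_E=n-1$, shows that the largest possible total number of changes lies between

$$
\lfloor (n-1)/2\rfloor\,(2^{n-2}-1)\qquad\text{and}\qquad n(n+1)\,2^{n-2}.
$$

With $n=11$ the examples already have at least 2555 changes among 2048 possible sets. From $n=19$ on, the variable $x_n$ alone switches more than $2^n$ times.

We have not determined the order of the total, which lies between $n2^n$ and $n^22^n$. Lemma 2(b) shows that the gap cannot be closed merely by arranging more passes through a fixed fraction of the active sets.

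The examples have strongly graded data, and their switches occur in narrow ranges of the weight. They give a worst-case cost for following the solution exactly as $\varepsilon$ varies. The algorithm of [1] solves at one small weight and does not follow this path, so they imply nothing about its accuracy or its iteration count.

## BIBLIOGRAPHY

[1] K. H. Haskell and R. J. Hanson, "An Algorithm for Linear Least Squares Problems with Equality and Nonnegativity Constraints," Sandia Laboratories Report SAND77-0552, June 1978; also Math. Programming, 21 (1981), 98–118.

[2] K. G. Murty, "Computational Complexity of Complementary Pivot Methods," Math. Programming Study, 7 (1978), 61–73.

[3] Y. Fathi, "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices," Math. Programming, 17 (1979), 335–344.

[4] B. Gärtner, M. Jaggi and C. Maria, "An Exponential Lower Bound on the Complexity of Regularization Paths," J. Comput. Geom., 3 (2012), 168–195; arXiv:0903.4817.

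[5] J. Mairal and B. Yu, "Complexity Analysis of the Lasso Regularization Path," Proc. 29th International Conference on Machine Learning (2012); arXiv:1205.0079.

[6] N. Adelgren, "A Unified Tool for Solving Uni-Parametric Linear Programs, Convex Quadratic Programs, and Linear Complementarity Problems," arXiv:2203.13135 (2022).

[7] Y. Disser and N. Mosis, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680 (2026).

[8] V. Klee and G. J. Minty, "How Good Is the Simplex Algorithm?" Inequalities III, O. Shisha (ed.), Academic Press (1972), 159–175.

[9] A. Stickney and L. Watson, "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem," Math. Oper. Res., 3 (1978), 322–333.

[10] A. J. Mayo and A. C. Antoulas, "A Framework for the Solution of the Generalized Realization Problem," Linear Algebra Appl., 425 (2007), 634–662.
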